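# Identifying the survivor average causal effect when survival and the outcome have post-treatment common causes

Claude

*Autonomous unpublished manuscript*

## Abstract

When trial participants die before their outcome is measured, a common target is the survivor average causal effect (SACE). Zehavi and Nevo identified it under principal ignorability given baseline covariates and a constant, unknown ratio of harmed participants to always-survivors. The first assumption generally fails when a variable affected by treatment influences both survival and the outcome. We extend their theorem to such variables, measured at any number of visits. We obtain an identification formula that contains theirs, together with a condition on the observed data under which it holds. For a single visit, we find the exact identified set in closed form and a necessary and sufficient condition for it to be a point. We then remove the constant-ratio assumption and find the exact identified set for any number of visits. Finally, we estimate the resulting single-visit bounds by optimal matching.

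## 1. Introduction

Randomization makes the arms of a trial comparable on the day of assignment. It does not keep them comparable among participants who are alive when the outcome is measured, and for those who have died an outcome such as quality of life does not exist. This is truncation by death (Zhang and Rubin, 2003). It also arises when wages are observed only for the employed (Lee, 2009).

The SACE is the mean effect among the always-survivors, who would survive under either treatment (Robins, 1986; Frangakis and Rubin, 2002). Randomization alone only bounds it. Write $A$ for treatment, $S$ for survival, $Y$ for the outcome and $X_0$ for baseline covariates. Zehavi and Nevo (2021, Proposition 1) proved that
$$\mathrm{SACE}=E_{X_0\mid A=0,S=1}\big[E(Y\mid A=1,S=1,X_0)-E(Y\mid A=0,S=1,X_0)\big] \tag{1}$$
under two further assumptions. Strong partial principal ignorability (SPPI) is $Y(a)\perp S(1-a)\mid S(a)=1,X_0$ for $a=0,1$. The constant principal score ratio (CPSR) assumption is $\Pr\{S(1)=1\mid S(0)=1,X_0\}=1/(1+\xi)$ for an unknown $\xi\ge0$. Monotonicity is the case $\xi=0$. They also showed that a post-treatment common cause $X_1$ of $S$ and $Y$, such as disease progression, can invalidate SPPI.

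Later work has relaxed these assumptions using baseline covariates. Tong et al. (2025) keep principal ignorability and treat a conditional odds ratio between $S(0)$ and $S(1)$ as known. Chen, Harhay and Li (2026) derive sharp bounds given this odds ratio and limits on the violation of ignorability. Semenova, Khandamiryan and Korobka (2026) derive sharp bounds under neither ignorability nor monotonicity.

The closest work using post-treatment covariates adds an assumption that ties them across the arms. Tchetgen Tchetgen (2014) combines monotonicity with a concordant survivorship assumption. Qu et al. (2020) assume $X_1(0)\perp X_1(1)\mid X_0$, which Vansteelandt and Van Lancker (2024) argue is implausible.

Our goal is to determine what is identified when the dependence between $X_1(0)$ and $X_1(1)$ is left unspecified. We make four contributions. First, we prove a point identification theorem that contains (1) and covers laws under which SPPI or CPSR fails. Second, for the data structure of Zehavi and Nevo, we give the exact identified set, the exact set of compatible values of $\xi$, and a complete criterion for point identification. To our knowledge, these results are new even under monotonicity. Third, we find the exact identified set without CPSR, and under any specified principal score. Fourth, we give a matching estimator with a finite-sample error bound.

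Several tools are borrowed. Transport between two ordered variables was studied by Arnold, Molchanov and Ziegel (2020) and Nutz and Wang (2022); our objective involves a third variable. Our backward recursion adapts that of bicausal transport (Pflug and Pichler, 2012; Backhoff et al., 2017). Ratios are handled by the method of Dinkelbach (1967), as in Semenova et al. (2026). Transport between the two potential values of an intermediate confounder is used to bound path-specific effects in *Sharp mediation analysis with recanting witnesses* (2026).

Section 2 introduces notation and Section 3 gives the identification results. Section 4 removes CPSR, and Section 5 treats estimation. Section 6 gives an example and Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries

There are $K\ge1$ visits. At visit $k$, a Euclidean covariate vector $X_k$, possibly empty, is recorded for those alive, followed by the survival status $S_k$. Put $S_0=1$, $S=S_K$ and $H_k=(X_0,\dots,X_k)$. After death, survival indicators are zero and all other variables equal $*$. Zehavi and Nevo consider $K=1$.

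Let $O(a)=\{X_0,X_1(a),S_1(a),\dots,X_K(a),S_K(a),Y(a)\}$ be the potential data under treatment $a$. We observe $A$ and $O(A)$. With $B_k=\{S_k(0)=S_k(1)=1\}$ and $\Pr(B_K)>0$,
$$\mathrm{SACE}=E\{Y(1)-Y(0)\mid B_K\}.$$

**Assumption 1 (Randomization).** $0<\Pr(A=1)<1$ and $A\perp O(a)$ for $a=0,1$.

The laws of $O(0)$ and $O(1)$ are then identified. The *identified set* under further assumptions consists of the SACE values of all joint laws that have these marginals, satisfy the assumptions and have $\Pr(B_K)>0$.

Fix Borel versions of the following observed-data quantities:

- $Q_{ak}(\cdot\mid h_{k-1})$, the law of $X_k$ given $A=a$, $S_{k-1}=1$, $H_{k-1}=h_{k-1}$;
- $p_{ak}(h_k)=\Pr(S_k=1\mid A=a,S_{k-1}=1,H_k=h_k)$;
- $m_a(h_K)=E(Y\mid A=a,S=1,H_K=h_K)$.

Drawing $X_0$ and then applying $Q_{a1},\dots,Q_{aK}$ gives the *death-free law* of arm $a$, a g-formula law in the sense of Robins (1986). We assume that $Y$ is integrable among survivors and that $m_a$ is integrable under this law.

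For a function $F$ of the history in arm $a$, let $F_{[k]}$ be its death-free conditional mean given $H_k$, and put $\Delta_kF=F_{[k]}-F_{[k-1]}$. In pairs, control histories are unprimed and treated histories are primed. Under $\Pr_\otimes$, they follow their death-free laws independently given a common $X_0$.

The Fréchet limits for surviving visit $k$ in both arms are
$$\ell_k=\max\{0,\ p_{0k}(h_k)+p_{1k}(h_k')-1\},\qquad u_k=\min\{p_{0k}(h_k),\ p_{1k}(h'_k)\}.$$

## 3. SACE identification

We first let SPPI condition on the measured history.

**Assumption 2 (Sequential SPPI).** For $a=0,1$ and $k=1,\dots,K$:

1. $X_k(a)\perp\{H_{k-1}(1-a),S_{k-1}(1-a)\}\mid H_{k-1}(a),\ S_{k-1}(a)=1$;
2. $S_k(a)\perp\{H_k(1-a),S_{k-1}(1-a)\}\mid H_k(a),\ S_{k-1}(a)=1$;
3. $Y(a)\perp S(1-a)\mid H_K(a),\ S(a)=1$.

The assumption holds in any *structural model*. By this we mean that each of $X_k$, $S_k$ and $Y$ is a function of $A$, the preceding variables and its own error, with $X_0$, $A$ and the errors mutually independent. Indeed, each error is then independent of the preceding variables in both arms. The model with which Zehavi and Nevo illustrate the failure of SPPI is of this type.

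Next, specify Borel weights $w_{0k},w_{1k}$ with values in $[0,1]$, which may depend on the observed law.

**Assumption 3 (Sequential CPSR).** For unknown constants $\kappa_1,\dots,\kappa_K>0$,
$$\Pr\{B_k\mid B_{k-1},H_k(0),H_k(1)\}=\kappa_k\,w_{0k}\{H_k(0)\}\,w_{1k}\{H_k(1)\}.$$

The *default weights* are $(w_{0k},w_{1k})=(p_{0k},1)$. They say that, among those alive so far in both arms who would survive visit $k$ untreated, treatment causes death with a probability $1-\kappa_k$ that does not depend on the covariates. The weights $(1,p_{1k})$ exchange the roles of the arms. The weights $(p_{0k},p_{1k})$ extend the independence assumption of Hayden, Pauler and Schoenfeld (2005).

Let $G_a=\prod_kw_{ak}$, $g_a=(G_a)_{[0]}$ and $y_a=(G_am_a)_{[0]}$. Define
$$\theta^*=\frac{E\{g_0(X_0)y_1(X_0)-g_1(X_0)y_0(X_0)\}}{E\{g_0(X_0)g_1(X_0)\}},$$
$$C_k=\Delta_kG_0\cdot\Delta_k\{G_1(m_1-\theta^*)\}-\Delta_k(G_0m_0)\cdot\Delta_kG_1 .$$
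Neither quantity involves the $\kappa_k$.

**Proposition 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $C_1=\dots=C_K=0$ almost surely under $\Pr_\otimes$, then $\mathrm{SACE}=\theta^*$.*

*(b) Suppose some positive constants $\kappa_k$ satisfy*
$$\ell_k\le\kappa_kw_{0k}w_{1k}\le u_k\quad\Pr\nolimits_\otimes\text{-almost surely},\qquad k=1,\dots,K. \tag{2}$$
*Then the condition in (a) is also necessary for point identification.*

With the default weights, $G_1=1$ and $g_0=\Pr(S=1\mid A=0,X_0)$, so the formula becomes
$$\mathrm{SACE}=E_{X_0\mid A=0,S=1}\big[(m_1)_{[0]}(X_0)-E(Y\mid A=0,S=1,X_0)\big]. \tag{3}$$
Here $C_k=\Delta_kG_0\cdot\Delta_km_1$. Thus (3) holds if, at each visit and almost every $X_0$, the new covariate carries no new information about *either* control survival *or* the death-free mean of the treated outcome. Which of the two applies may change with the visit and with $X_0$.

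For example, toxicity that occurs only under treatment may affect both survival and the outcome. If $K=1$ and $X_1$ is empty, Assumptions 2 and 3 are exactly SPPI and CPSR, $C_1=0$, and (3) is (1).

Other weights allow CPSR itself to fail. For surgery with an early risk and a late benefit, take $K=2$, empty $X_1,X_2$, weights $(1,p_{11})$ at the first visit and the default at the second. Proposition 1 identifies the SACE, although CPSR fails unless $p_{11}/p_{01}$ is constant.

### 3.1 The exact identified set for a single visit

From now on $m_0$ and $m_1$ take values in $[0,1]$, which covers bounded regressions after rescaling. Let $K=1$, use the default weights and write $\kappa_1=1/(1+\xi)$. We solve the identification problem without assuming (2) or $C_1=0$.

In the control arm put $P=p_{01}(H_1)$. In the treated arm put
$$M=m_1(H_1'),\qquad R=(1+\xi)\min\left\{p_{11}(H_1'),\ \frac{1-p_{11}(H_1')}{\xi}\right\},$$
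with $R=p_{11}(H_1')$ when $\xi=0$. All three scores lie in $[0,1]$. Their laws are taken over all participants in the arm, including those who die. Define
$$T_\xi(M)=E\int_0^1\!\!\int_0^1\inf_{s\le r\le1}\big\{\Pr(s<P\le r\mid X_0)+\Pr(M>t,\ R>r\mid X_0)\big\}\,ds\,dt .$$
Each probability involves one arm only, so $T_\xi$ is an observed-data functional.

Write $\bar p_0=\Pr(S=1\mid A=0)$ and $\bar y_0=E(Y\mid A=0,S=1)$. A coupling of $P$ with $(M,R)$ given $X_0$ is *admissible* if $P\le R$ almost surely.

**Proposition 2.** *Under Assumptions 1–3 in this setting, the following hold.*

*(a) A value $\xi$ is compatible with the observed law if and only if, almost surely, $\Pr(P>r\mid X_0)\le\Pr(R>r\mid X_0)$ for all $r$.*

*(b) For compatible $\xi$, the identified set is*
$$I_\xi=\left[\,1-\frac{T_\xi(1-M)}{\bar p_0}-\bar y_0,\ \ \frac{T_\xi(M)}{\bar p_0}-\bar y_0\right].$$
*When $\xi$ is unknown, it is the union of these intervals.*

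*(c) Take any one admissible coupling, for example one that pairs $P$ and $R$ by rank. Let $(P,M,R)$ and $(\tilde P,\tilde M,\tilde R)$ be independent draws from it given $X_0$, and put*
$$\Lambda_\xi=E\big[\,|P-\tilde P|\,|M-\tilde M|\,1\{\max(P,\tilde P)\le\min(R,\tilde R)\}\big].$$
*Then $I_\xi$ has length at least $\Lambda_\xi/(2\bar p_0)$, and it is a point if and only if $\Lambda_\xi=0$.*

*(d) Parts (a)–(c) are unchanged if a structural model is also assumed.*

The score $R$ acts as a one-sided caliper. For two finite groups of equal size, the upper endpoint is attained by greedy matching. Take the controls in decreasing order of $P$, and give each the unused treated unit with the largest $M$ among those with $R\ge P$. The dominance in (a) ensures that such a unit exists, and Lemma 2 in the Appendix gives optimality.

## 4. Sensitivity analyses

We now drop Assumption 3. Define
$$\pi(X_0)=\Pr(B_K\mid X_0),\qquad \nu(X_0)=E[\{Y(1)-Y(0)\}1_{B_K}\mid X_0],$$
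so that $\mathrm{SACE}=E\nu/E\pi$. For $\alpha,\beta\in\mathbb R$, define backwards in $k$
$$V_K=\alpha+\beta\{m_1(h'_K)-m_0(h_K)\},\qquad W_k=\max_{\ell_k\le q\le u_k}qV_k,\qquad V_{k-1}=\sup_\gamma\int W_k\,d\gamma . \tag{4}$$
The supremum is over couplings of $Q_{0k}(\cdot\mid h_{k-1})$ and $Q_{1k}(\cdot\mid h'_{k-1})$. Write $V_0(x_0;\alpha,\beta)$ for the result at a common baseline value, and let
$$\mathcal C(x_0)=\{(d,v):\ \alpha d+\beta v\le V_0(x_0;\alpha,\beta)\text{ for all }\alpha,\beta\}.$$

**Proposition 3.** *Suppose Assumptions 1 and 2 hold.*

*(a) A pair of Borel functions $(\pi,\nu)$ is compatible with the observed law if and only if $\{\pi(X_0),\nu(X_0)\}\in\mathcal C(X_0)$ almost surely.*

*(b) The identified set is an interval with endpoints*
$$\theta_-=\sup\{\theta:EV_0(X_0;\theta,-1)\le0\},\qquad\theta_+=\inf\{\theta:EV_0(X_0;-\theta,1)\le0\}.$$

*(c) A specified principal score $\pi$ with $E\pi>0$ is compatible if and only if*
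$$-V_0(X_0;-1,0)\le\pi(X_0)\le V_0(X_0;1,0)\quad\text{almost surely}.$$
*The identified set is then the closed interval with endpoints*
$$\pm\,E\Big[\inf_\lambda\{V_0(X_0;-\lambda,\pm1)+\lambda\pi(X_0)\}\Big]\Big/E\pi .$$
*If both inequalities are almost surely strict and all $p_{ak}$ lie in $(0,1)$, this interval is a point if and only if each $m_a$ is almost surely a function of $X_0$ under its death-free law.*

*(d) Add Assumption 3 with specified $\kappa_k$. Define $V_0^L$ by (4), replacing $qV_k$ with $qV_k-L|q-\kappa_kw_{0k}w_{1k}|$. If the identified set is nonempty, it is given by (b) with $\lim_{L\to\infty}EV_0^L$ in place of $EV_0$.*

Part (c) covers the original CPSR assumption, for which $\pi=\Pr(S=1\mid A=0,X_0)/(1+\xi)$. It also covers monotonicity and the odds-ratio model of Tong et al. (2025). Its last statement explains why Assumption 3 conditions on the histories. Away from the boundary, even a known principal score cannot identify the SACE when the outcome regressions depend on post-treatment covariates.

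The recursion chooses joint survival separately for each pair of histories. A structural model must use one survival event per history, whichever history it is paired with. For a single visit this restriction does not narrow the bounds.

**Proposition 4.** *If $K=1$, the infimum and supremum of the SACE over structural models that reproduce the observed law are $\theta_-$ and $\theta_+$. For $K=2$, there is an observed law for which this supremum is strictly below $\theta_+$.*

## 5. Matching methods for the bounds

Let $K=1$ and suppose we have $n$ independent observations. We estimate $\theta_+$; replacing $Y$ by $1-Y$ gives an estimator of $-\theta_-$.

1. Estimate the scores $\zeta_a=(p_{a1},m_a)$ on separate data. We condition on the fits $\hat\zeta_a$, which take values in $[0,1]^2$.
2. Divide the baseline covariate space into $J$ fixed strata.
3. For $\theta\in[-1,1]$, give a control with scores $(p,m)$ and a treated unit with scores $(p',m')$ the gain
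$$c_\theta=\max\big\{(p+p'-1)_+(m'-m-\theta),\ \min(p,p')(m'-m-\theta)\big\}.$$
4. In each stratum, maximize the mean gain over couplings of the two arms' empirical distributions of fitted scores. Use zero if an arm is empty. Average the maxima, weighting by stratum size, to obtain $\hat\Psi(\theta)$.
5. Set $\hat\theta_+=\inf\{\theta\in[-1,1]:\hat\Psi(\theta)\le0\}$.

Step 4 is a fractional matching of all participants, including those who died.

Let $e=\min_a\Pr(A=a)$ and $\eta=\sum_aE(\|\hat\zeta_a-\zeta_a\|_1\mid A=a)$. In each arm, take the expected 1-Wasserstein distance between the law of $\zeta_a$ given $X_0$ and its law given the stratum of $X_0$. Let $b$ be the sum of these two quantities.

**Proposition 5.** *Suppose Assumptions 1 and 2 hold and $\pi_{\min}=-EV_0(X_0;-1,0)>0$. For a universal constant $C$,*
$$E|\hat\theta_+-\theta_+|\le\frac{C}{\pi_{\min}}\left(\sqrt{\frac{J}{ne}}+b+\eta\right).$$

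With exact stratification on a finite $X_0$, we have $b=0$. The matching step then contributes $O(n^{-1/2})$ whatever the dimension of $X_1$.

## 6. Illustrative example

Let $K=1$, with no baseline covariates and a binary outcome. A complication $X_1$ has probability $1/2$ in each arm. Under treatment, $(p_{11},m_1)$ equals $(0.9,0.9)$ without the complication and $(0.6,0.1)$ with it. Under control, $m_0=0.54$.

We consider three control survival patterns, each with $\bar p_0=0.5$. In all three, formula (1) gives $0.04$, and the trimming bounds of Lee (2009) under monotonicity are $[-0.17,0.33]$.

| Control survival without / with the complication | Identified set $I_0$ |
|---|---|
| 0.5 / 0.5 | $\{-0.04\}$ |
| 0.6 / 0.4 | $[-0.12,\ 0.04]$ |
| 0.7 / 0.3 | $\{0.12\}$ |

In the first row the compatible values are $0\le\xi\le1/4$. Formula (3) gives $-0.04$ for all of them, so (1) has the wrong sign. Without Assumption 3, Proposition 3 gives approximately $[-0.084,0.227]$, whereas randomization alone gives $[-1,0.92]$.

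In the third row, controls with $P=0.7$ can only be paired with treated units with $R=0.9$. The SACE is therefore identified under monotonicity although $C_1\ne0$. This shows that (2) cannot be omitted from Proposition 1(b) when the $\kappa_k$ are specified.

## 7. Discussion

Post-treatment common causes of survival and the outcome need not prevent identification of the SACE. Under the sequential assumptions, the observed law determines whether the SACE is identified and, if it is not, which values remain possible.

There are limitations. Assumptions 2 and 3 are cross-world assumptions, and Assumption 2 generally fails when a common cause is unmeasured. With post-treatment covariates, the default form of Assumption 3 requires constancy over more variables than CPSR does, so the bounds of Section 4 should accompany it. For $K\ge2$, those bounds are sharp under Assumption 2 but can be conservative for structural models. We have not developed confidence intervals.

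## Appendix. Additional theory and proofs

Let $\mathcal M$ be the set of joint laws of $\{O(0),O(1)\}$ that have the identified marginals, have a common $X_0$ and satisfy Assumption 2.

### A.1 Auxiliary lemmas

A *plan* specifies, for each $k$, a Borel kernel $\gamma_k(\cdot\mid h_{k-1},h'_{k-1})$ coupling $Q_{0k}$ and $Q_{1k}$, and a Borel function $q_k(h_k,h_k')\in[\ell_k,u_k]$. Let $\Pr_\gamma$ be the law of the two histories generated from a common $X_0$ by these kernels.

**Lemma 1.** *Every law in $\mathcal M$ has a plan such that, for each $k$:*

- *the law of $\{H_k(0),H_k(1)\}$ restricted to $B_{k-1}$ is $q_1\cdots q_{k-1}\,d\Pr_\gamma$;*
- *$\Pr\{B_k\mid B_{k-1},H_k(0),H_k(1)\}=q_k$.*

*Every plan arises in this way. Moreover,*
$$\pi=E_\gamma\Big(\prod_kq_k\ \Big|\ X_0\Big),\qquad\nu=E_\gamma\Big\{(m_1-m_0)\prod_kq_k\ \Big|\ X_0\Big\}. \tag{A1}$$

*Proof.* Let $\gamma_k$ be the law of $\{X_k(0),X_k(1)\}$ given $B_{k-1}$ and both preceding histories. Part 1 of Assumption 2 gives its marginals. Define $q_k$ by the stated conditional probability. Part 2 shows that the two survival indicators have conditional means $p_{0k}$ and $p_{1k}$, so $q_k\in[\ell_k,u_k]$. On exceptional null sets, use the product coupling and $q_k=p_{0k}p_{1k}$.

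The formula for the restricted law follows by induction. Part 3 permits replacing $Y(a)$ by $m_a\{H_K(a)\}$ in expectations on $B_K$ given $X_0$, which gives (A1).

Conversely, given a plan, draw $X_0$. While both arms are alive, draw the covariates from $\gamma_k$. Then draw survival from the $2\times2$ table with margins $p_{0k},p_{1k}$ and joint probability $q_k$. When only arm $a$ is alive, use $Q_{ak}$ and $p_{ak}$. Finally, draw the survivors' outcomes independently from their observed conditional laws.

Given the preceding variables of both arms, each variable has its observed conditional law. This gives the required marginals and Assumption 2. ∎

**Lemma 2.** *Let $(P,M,R)\in[0,1]^3$ satisfy $P\le R$. For $s,t\in[0,1)$,*
$$\Pr(P>s,M>t)\le\inf_{s\le r\le1}\{\Pr(s<P\le r)+\Pr(M>t,R>r)\}. \tag{A2}$$
*Equality holds for all $s,t$ if an independent copy satisfies $\Pr(P<\tilde P\le R,\ M>\tilde M)=0$.*

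*Proof.* The inequality holds because $P>r$ implies $R>r$.

For equality, let $\Gamma$ be the set of pairs $(p,m)\in[0,1]^2$ with $\Pr(P<p\le R,\ M>m)=0$. By Fubini's theorem, $(P,M)\in\Gamma$ almost surely. Put
$$D=\{p>s:(p,m)\in\Gamma\text{ for some }m\le t\}.$$
Then $P\in D$ almost surely on $\{P>s,M\le t\}$. If $D$ is empty, that event is null and $r=1$ gives equality.

Otherwise take $p\in D$, so that $\Pr(P<p\le R,\ M>t)=0$. As $r\uparrow p$, the expression in braces tends to
$$\Pr(s<P<p)+\Pr(M>t,P\ge p)=\Pr(P>s,M>t)+\Pr(s<P<p,\ M\le t).$$
If $D$ has a minimum, the last term vanishes there. If not, it tends to zero along a sequence in $D$ decreasing to $\inf D$. ∎

Call a function of two histories *simple* if it is constant on products of cells of two finite Borel partitions. Call it *tame* if it is a uniform limit of simple functions. Bounded Borel functions of one history are tame. Tameness is preserved by sums, products, maxima and minima.

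**Lemma 3.** *If $W(h_k,h_k')$ is tame, so is $V=\sup_\gamma\int W\,d\gamma$, with the supremum as in (4). For each $\varepsilon>0$, some Borel kernel is within $\varepsilon$ of the supremum at every pair of histories.*

*Proof.* Suppose $W$ is simple. Then $V$ is the value of a finite transportation problem. Its two vectors of margins are the cell probabilities, and each is a Borel function of one history. The value is continuous in the margins, hence uniformly continuous on the product of simplices. Thus $V$ is tame.

Basic solutions of a transportation problem are supported on spanning trees of the complete bipartite graph on the cells, and each is linear in the margins. Choose the first tree, in a fixed order, whose solution $(t_{ij})$ is feasible and optimal. This choice is Borel. Draw the cells $(i,j)$ with probability $t_{ij}$, and then draw each covariate from its law conditional on its cell. This gives an optimal kernel.

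The general case follows because $W\mapsto V$ is 1-Lipschitz in the uniform norm. ∎

### A.2 Proof of Proposition 1

Take the plan of a law satisfying the assumptions. By Assumption 3, $q_k=\kappa_kw_{0k}w_{1k}$ almost surely under $\Pr_\gamma$ on $\{q_1\cdots q_{k-1}>0\}$. Induction gives $\prod q_k=G_0G_1\prod\kappa_k$ almost surely. By (A1),
$$\mathrm{SACE}=E_\gamma\{G_0G_1(m_1-m_0)\}\big/E_\gamma(G_0G_1).$$
Since $\Pr(B_K)>0$, the denominator is positive. Hence $E(g_0g_1)>0$ and $\theta^*$ is defined.

Let $F$ and $F'$ be functions of the control and treated histories, one bounded and the other integrable. Each $\gamma_k$ has marginals $Q_{0k}$ and $Q_{1k}$, so $F_{[k]}$ and $F'_{[k]}$ are martingales in the joint filtration. Therefore
$$E_\gamma(FF')=E(F_{[0]}F'_{[0]})+\sum_kE_\gamma(\Delta_kF\,\Delta_kF').$$
Apply this to the pairs $\{G_0,G_1(m_1-\theta^*)\}$ and $(G_0m_0,G_1)$, and subtract. The baseline terms cancel by the definition of $\theta^*$, leaving
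$$(\mathrm{SACE}-\theta^*)\,E_\gamma(G_0G_1)=\sum_kE_\gamma C_k. \tag{A3}$$

(a) The law $\Pr_\gamma$ may be singular with respect to $\Pr_\otimes$, so we must show that $C_k$ also vanishes under it. Write $C_k=v(H_k)^{\mathsf T}v'(H_k')$ with $v,v'\in\mathbb R^2$. Given $X_0$, let $\mathcal L$ be the linear span of the support of $v(H_k)$.

Then $v\in\mathcal L$ almost surely. The hypothesis and Fubini's theorem give $v'\perp\mathcal L$ almost surely. Each statement concerns one marginal only, so both hold under $\Pr_\gamma$. The right side of (A3) is thus zero.

(b) Let $q_j$ be the projection of $\kappa_jw_{0j}w_{1j}$ onto $[\ell_j,u_j]$. By (2) and Lemma 1, any kernels with $\Pr_\gamma\ll\Pr_\otimes$ then give a law satisfying Assumptions 2 and 3. Each $C_j$ integrates to zero against $Q_{0j}$, and also against $Q_{1j}$. Product kernels therefore give $\mathrm{SACE}=\theta^*$.

Suppose $E_\otimes|C_k|>0$. Put $\sigma=\operatorname{sign}C_k$ and
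$$\sigma^\circ=\sigma-\int\sigma\,dQ_{0k}-\int\sigma\,dQ_{1k}+\iint\sigma\,dQ_{0k}\,dQ_{1k}.$$
Since $|\sigma^\circ|\le4$ and $\sigma^\circ$ is centred in each argument, $(1+\sigma^\circ/8)\,Q_{0k}\otimes Q_{1k}$ is a coupling with density at least $1/2$.

Use this coupling at visit $k$ and product kernels elsewhere. Then $E_\gamma(G_0G_1)>0$, $E_\gamma C_j=0$ for $j\ne k$, and
$$E_\gamma C_k=\tfrac18E_\otimes(\sigma^\circ C_k)=\tfrac18E_\otimes|C_k|>0 .$$
By (A3), this second compatible law has $\mathrm{SACE}>\theta^*$. ∎

### A.3 Proof of Proposition 2

Write $\kappa=1/(1+\xi)$ and $p=p_{11}(H_1')$. Assumption 3 requires $q_1=\kappa P$. This lies in $[\ell_1,u_1]$ exactly when $\kappa P\le p$ and $(1-\kappa)P\le1-p$, that is, when $P\le R$.

Any coupling of the scores lifts to the covariates: draw $X_1(0)$ given $(X_0,P)$ and $X_1(1)$ given $(X_0,M,R)$. By Lemma 1, the compatible laws therefore generate exactly the admissible couplings, and
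$$\mathrm{SACE}=E(PM)/\bar p_0-\bar y_0 .$$

(a) An admissible coupling implies the stated dominance. Conversely, under dominance, evaluate the conditional quantile functions of $P$ and $R$ at one uniform variable. Then draw $M$ given $(X_0,R)$.

(b) Integrating (A2) given $X_0$ shows that $E(PM)\le T_\xi(M)$. The infimum in $T_\xi$ is measurable because right-continuity permits restricting it to rational $r$. The admissible laws of $(X_0,P,M,R)$ form a tight, weakly closed, convex set, so one of them maximizes $E(PM)$.

For any admissible coupling, take two independent draws given $X_0$ and define the symmetric event
$$\mathcal E=\{(P-\tilde P)(M-\tilde M)<0,\ \ \max(P,\tilde P)\le\min(R,\tilde R)\}.$$
Exchange $P$ and $\tilde P$ on $\mathcal E$, and keep the first draw. Symmetry preserves the conditional law of $P$, and $P\le R$ still holds. The value of $E(PM)$ increases by
$$E\{(\tilde P-P)M1_{\mathcal E}\}=\tfrac12E\{|P-\tilde P|\,|M-\tilde M|\,1_{\mathcal E}\}. \tag{A4}$$
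This is the two-point exchange familiar from cyclical monotonicity.

At a maximizer, $\mathcal E$ is therefore null. It contains $\{P<\tilde P\le R,\ M>\tilde M\}$, so Lemma 2 gives $E(PM)=T_\xi(M)$. Replacing $M$ by $1-M$ shows that the minimum is $\bar p_0-T_\xi(1-M)$. Mixtures attain all intermediate values.

(c) Apply (A4) to $M$ and to $1-M$. This gives two admissible couplings whose values of $E(PM)$ differ by $\Lambda_\xi/2$. If $\Lambda_\xi=0$, Lemma 2 applies to both $M$ and $1-M$. The chosen coupling then attains both endpoints, so they coincide.

(d) Given an admissible coupling, generate both values of $X_1$ from $X_0$ and one error. Let the survival error be a pair $(U,U')$ of independent uniform variables, and set
$$S(0)=1\{U<P\},\qquad S(1)=1\{U<R,\ U'<\kappa\}+1\{U\ge R,\ p>\kappa\}.$$
Each equation uses only the history in its own arm.

If $p\le\kappa$, then $R=p/\kappa$. If $p>\kappa$, then $R=(1-p)/(1-\kappa)$. In both cases $S(1)$ has conditional mean $p$. Since $P\le R$, joint survival has probability $\kappa P$. Generating $Y$ from a further independent error completes a structural model with the given coupling. ∎

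### A.4 Proof of Proposition 3

*The recursion.* For any plan, backward induction gives
$$E_\gamma\Big(V_K\prod q_k\ \Big|\ X_0=x_0\Big)\le V_0(x_0;\alpha,\beta). \tag{A5}$$
Now let $\alpha,\beta$ be bounded Borel functions of $x_0$. By Lemma 3, all functions in (4) are tame. Choose $\varepsilon$-optimal kernels, and take $q_k=u_k$ where $V_k\ge0$ and $q_k=\ell_k$ elsewhere. This plan is within $K\varepsilon$ of equality in (A5). By Lemma 1,
$$\sup_{\mathcal M}E(\alpha\pi+\beta\nu)=EV_0\{X_0;\alpha(X_0),\beta(X_0)\}. \tag{A6}$$

*Compactness.* Treat $*$ as an isolated point. The couplings of the laws of $O(0)$ and $O(1)$ form a weakly compact convex set. On this set, $E[F\{O(0)\}F'\{O(1)\}]$ is continuous for bounded Borel $F,F'$. To see this, approximate each function in $L^1$ of its fixed marginal by a continuous function with the same bound. The resulting error is uniform over couplings.

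Equality of the baseline covariates is a closed convex constraint. Part 1 of Assumption 2 says that
$$E\Big[S_{k-1}(a)\Big\{f(H_k(a))-\int f\,dQ_{ak}\Big\}\,g\{H_{k-1}(1-a),S_{k-1}(1-a)\}\Big]=0$$
for all bounded Borel $f,g$. Parts 2 and 3 have the same product form. Hence $\mathcal M$ is compact and convex.

By (A1), $E(\alpha\pi+\beta\nu)$ is a sum of three such product expectations. The attainable pairs $(\pi,\nu)$ thus form a weakly compact convex subset of $L^1\times L^1$.

(a) Necessity follows from (A5). Suppose a pair takes values in $\mathcal C(X_0)$ but is unattainable. It is bounded, so the Hahn–Banach theorem gives bounded functions $\alpha,\beta$ for which $E(\alpha\pi+\beta\nu)$ exceeds (A6). This contradicts the definition of $\mathcal C$.

(b) Laws with $E\pi=0$ have $E\nu=0$. Hence every compatible SACE is at most $\theta$ exactly when $\sup_{\mathcal M}E(\nu-\theta\pi)\le0$. Apply (A6), and argue likewise for the lower endpoint. The laws with $E\pi>0$ form a convex set on which the ratio is continuous, so its range is an interval.

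(c) Induction in (4) shows that $V_0$ is finite and sublinear in $(\alpha,\beta)$. It is therefore the support function of $\mathcal C(x_0)$. The stated inequalities describe the projection of this set onto its first coordinate. The two signed infima are the endpoints of its section at $d=\pi(x_0)$. They are Borel because $\lambda$ may be restricted to the rationals. Part (a) now gives the interval.

If both $m_a$ depend only on $X_0$, then $\nu=\pi(m_1-m_0)$ and the interval is a point.

Otherwise, $m_1-m_0$ is nondegenerate under $\Pr_\otimes(\cdot\mid x_0)$ for a set of $x_0$ of positive probability. Use product kernels and $q_k=p_{0k}p_{1k}$ for $k<K$. Optimizing only $q_K$ in (A5) gives, for such $x_0$ and any $(\alpha,\beta)\ne0$,
$$V_0(x_0;\alpha,\beta)+V_0(x_0;-\alpha,-\beta)\ge E_\otimes\{q_1\cdots q_{K-1}(u_K-\ell_K)|V_K|\mid x_0\}>0 .$$
Thus $\mathcal C(x_0)$ has positive width in every direction and has nonempty interior. Its sections above interior points of the projection have positive length, so the identified interval does too.

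(d) For a law in $\mathcal M$, define
$$Z=\sum_kE\{1_{B_{k-1}}|q_k-\kappa_kw_{0k}w_{1k}|\}.$$
Assumption 3 holds exactly when $Z=0$. The $k$th term is the supremum of
$$E\{f\,(1_{B_k}-\kappa_kw_{0k}w_{1k}1_{B_{k-1}})\}$$
over simple functions $f$ of the two histories with $|f|\le1$. Hence $Z$ is convex and lower semicontinuous.

In the penalized recursion, the maximum is attained at $\ell_k$, at $u_k$, or at the projection of $\kappa_kw_{0k}w_{1k}$ onto $[\ell_k,u_k]$. These functions are tame. The argument for (A6) therefore gives
$$EV_0^L=\max_{\mathcal M}\{E(\alpha\pi+\beta\nu)-LZ\}.$$
These values decrease in $L$ and are at least the maximum over $\{Z=0\}$. The maximizers consequently have $Z=O(1/L)$. Any weak limit point has $Z=0$, so the values converge to that constrained maximum. Finish as in (b). ∎

### A.5 Proof of Proposition 4

Let $K=1$, and fix $\alpha,\beta$ and $\varepsilon>0$. Approximate $V_1$ and $W_1$ within $\varepsilon$ by simple functions $\bar V$ and $\bar W$ on common partitions. For each $x_0$, generate the covariates using the optimal table for $\bar W$ from Lemma 3.

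This table is supported on a tree. We can therefore assign signs to the cells so that the two ends of an edge agree exactly when $\bar V\ge0$ there: fix the sign of a root and propagate along the edges.

Let $U$ be an independent uniform error. In arm $a$, set $S(a)=1\{U<p_{a1}\}$ if its own cell has a positive sign, and $S(a)=1\{U>1-p_{a1}\}$ otherwise. Generate $Y$ from a further error. This is a structural model with the observed law.

Its joint survival probability is $u_1$ where $\bar V\ge0$ and $\ell_1$ elsewhere. This choice is suboptimal only if $|V_1|\le\varepsilon$, so $q_1V_1\ge W_1-\varepsilon$. Hence
$$E(\alpha\pi+\beta\nu)\ge EV_0-3\varepsilon .$$
If $\theta<\theta_+$, then $EV_0(X_0;-\theta,1)>0$. For small $\varepsilon$, the model has $E\pi>0$ and $\mathrm{SACE}>\theta$. The lower endpoint is analogous, and structural models belong to $\mathcal M$. This proves the first claim.

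For $K=2$, let $X_0$ be empty, $p_{a1}=1$ and $p_{a2}=3/4$. Let $X_1(1)$ and $X_2(0)$ be Bernoulli$(1/4)$, with $X_1(0)=X_2(1)=0$. Take $m_1=X_1$ and $m_0=1-X_2$.

Under every plan, $i=X_1(1)$ and $j=X_2(0)$ are independent, and $m_1-m_0=i+j-1$. The joint survival probabilities $q_{ij}$ range over $[1/2,3/4]^4$. The SACE is uniquely maximized at $q_{00}=1/2$ and $q_{01}=q_{10}=q_{11}=3/4$, where $\theta_+=-5/13$.

In a structural model, $d_{ij}=3/4-q_{ij}$ is half the probability of the symmetric difference of two survival events. The triangle inequality gives
$$d_{00}\le d_{01}+d_{11}+d_{10},$$
a form of the Bell inequality of Clauser et al. (1969). This closed constraint excludes the unique maximizer. By compactness, the structural supremum is smaller than $\theta_+$. ∎

### A.6 Proof of Proposition 5

We use the duality and entropy method for empirical transport costs, as in Hundrieser, Staudt and Munk (2024). Let $\mathcal T_\theta(\mu_0,\mu_1)$ be the largest mean of $c_\theta$ over couplings of two score laws. Let $\mathcal F$ consist of the functions on $[0,1]^2$ that vanish at the origin, are 2-Lipschitz for the $\ell^1$ norm, and are convex in their second argument.

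In each unit's scores, $c_\theta$ is 2-Lipschitz and convex in the outcome score. By Kantorovich duality, $\mathcal T_\theta$ is the infimum of $\int\phi\,d\mu_0+\int\psi\,d\mu_1$ over continuous pairs with $\phi(\zeta)+\psi(\zeta')\ge c_\theta(\zeta,\zeta')$.

Replace $\phi$ by $\sup_{\zeta'}(c_\theta-\psi)$, and then replace $\psi$ in the same way. Both functions now belong to $\mathcal F$ up to constants. Therefore, uniformly in $\theta\in[-1,1]$,
$$|\mathcal T_\theta(\mu_0,\mu_1)-\mathcal T_\theta(\mu_0',\mu_1')|\le\sum_a\sup_{f\in\mathcal F}\Big|\int f\,d(\mu_a-\mu_a')\Big|. \tag{A7}$$

Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]$ have uniform-norm metric entropy $O(\varepsilon^{-1/2})$ (Bronshtein, 1976). Applying this on a grid of $O(1/\varepsilon)$ values of the first argument shows that $\mathcal F$ has entropy $O(\varepsilon^{-3/2})$.

The square root of this bound is integrable at zero. Dudley's entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1) then shows that the expected supremum in (A7), between a law and the empirical law of $N$ draws from it, is at most $CN^{-1/2}$.

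Let stratum $j$ have probability $\omega_j>0$ and contain $N_{aj}$ units from arm $a$. Since $N_{aj}$ is binomial,
$$E(1+N_{aj})^{-1/2}\le(ne\omega_j)^{-1/2}.$$
Because $|c_\theta|\le2$, this also covers empty arms. The total sampling error within strata is at most
$$C\sum_j\omega_j(ne\omega_j)^{-1/2}\le C\{J/(ne)\}^{1/2}.$$
Estimating the $\omega_j$ adds at most $2(J/n)^{1/2}$.

Score couplings lift to covariate couplings, as in Section A.3. Hence $\Psi(\theta)=EV_0(X_0;-\theta,1)$ is the mean of $\mathcal T_\theta$ at the true score laws given $X_0$. By (A7), fitting the scores adds at most $2\eta$ and stratifying adds at most $2b$. With $\delta=\sup_{|\theta|\le1}|\hat\Psi(\theta)-\Psi(\theta)|$, we obtain
$$E\delta\le C\big[\{J/(ne)\}^{1/2}+b+\eta\big].$$

By (A6), every law in $\mathcal M$ has $E\pi\ge\pi_{\min}$. Thus $\Psi(\theta_+)=0$, and $\Psi(\theta)-\Psi(\theta')\ge\pi_{\min}(\theta'-\theta)$ for $\theta<\theta'$. Since $\hat\Psi(1)\le0$, the estimator is defined. These facts give $|\hat\theta_+-\theta_+|\le\delta/\pi_{\min}$. ∎

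## References

Arnold, S., Molchanov, I. and Ziegel, J. F. (2020). Bivariate distributions with ordered marginals. *J. Multivariate Anal.* 177.

Backhoff, J., Beiglböck, M., Lin, Y. and Zalashko, A. (2017). Causal transport in discrete time and applications. *SIAM J. Optim.* 27.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Sci.* 13.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58.

Hayden, D., Pauler, D. K. and Schoenfeld, D. (2005). An estimator for treatment comparisons among survivors in randomized trials. *Biometrics* 61.

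Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Rev. Econ. Stud.* 76.

Nutz, M. and Wang, R. (2022). The directional optimal transport. *Ann. Appl. Probab.* 32.

Pflug, G. C. and Pichler, A. (2012). A distance for multistage stochastic optimization models. *SIAM J. Optim.* 22.

Qu, Y., Fu, H., Luo, J. and Ruberg, S. J. (2020). A general framework for treatment effect estimators considering patient adherence. *Stat. Biopharm. Res.* 12.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Semenova, V., Khandamiryan, G. and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

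*Sharp mediation analysis with recanting witnesses* (2026). arXiv:2612.15458.

Tchetgen Tchetgen, E. J. (2014). Identification and estimation of survivor average causal effects. *Stat. Med.* 33.

Tong, J., Kahan, B., Harhay, M. O. and Li, F. (2025). Semiparametric principal stratification analysis beyond monotonicity. arXiv:2501.17514.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vansteelandt, S. and Van Lancker, K. (2024). Chasing shadows: how implausible assumptions skew our understanding of causal estimands. arXiv:2409.11162.

Zehavi, T. and Nevo, D. (2021). Matching methods for truncation by death problems. arXiv:2110.10186.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *J. Educ. Behav. Stat.* 28.
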